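# Sharp Limits of Temperature-Based Bias Correction in Drifting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models are trained on softmax-weighted centroids estimated from a minibatch of $n$ samples. Zhang et al. lowered the bias of this estimate from $O(n^{-1})$ to $O(n^{-2})$ with Analytical Bias Correction (ABC), and argued that adjusting the temperature cannot do the same. We observe that ABC is itself a function of two softmax evaluations, at temperatures $\tau$ and $\tau/2$, and we determine how far $k$ evaluations can go. With temperatures fixed in advance, the smallest possible bias has order $n^{-k}$, so ABC is optimal in its class. With temperatures chosen at random, or adaptively among polynomially many candidates, it has order $n^{-k(k+1)/2}$. The lower bounds allow arbitrary measurable post-processing with polynomially bounded second moment. The matching estimators stay in the convex hull of the minibatch and leave the leading-order variance unchanged. In particular, the two evaluations spent by ABC can deliver bias $O(n^{-3})$, and no better.

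## 1 Introduction

A drifting model [2] moves each generated sample toward a softmax-weighted centroid of the data and away from that of the generator. Both centroids are computed from minibatches, and normalizing within a minibatch makes them biased. Zhang et al. [1] cancel the leading $O(1/n)$ term with ABC. They also ask whether retuning the temperature could replace the correction, and give a first-order argument that it generically cannot.

Temperature nevertheless plays a central role in ABC. Squaring the softmax weights and renormalizing halves the temperature. ABC is therefore a mixture of the centroids at $\tau$ and $\tau/2$, with a coefficient read off from the two normalizers. It never needs an individual weight, so it can run on a fused softmax routine that returns only an average and a normalizer, as attention kernels do [14]. This raises the question of how much bias $k$ calls to such a routine can remove.

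The optimal orders turn out to be the following.

| Number of calls | 1 | 2 | 3 | $k$ |
|---|---|---|---|---|
| Fixed temperatures | $n^{-1}$ | $n^{-2}$ (ABC) | $n^{-3}$ | $n^{-k}$ |
| Random or adaptive temperatures | $n^{-1}$ | $n^{-3}$ | $n^{-6}$ | $n^{-k(k+1)/2}$ |

The triangular numbers come from integer partitions. Correction terms of order $n^{-r}$ are indexed by partitions of $r$, and a term costs one call at $\tau$ plus one call per *distinct* part. The smallest integer with $k$ distinct parts is $1+\dots+k$. The main work is to show that no other use of the calls can imitate the corresponding term.

We make three contributions.

1. We prove that $k$ calls leave bias $\Omega(n^{-k(k+1)/2})$, even with random, adaptive, query-dependent and $n$-dependent temperatures.
2. We prove that $k$ fixed temperatures leave bias $\Omega(n^{-k})$, and find the optimal order for every finite set of temperatures. The choice $\tau/2$ in ABC is forced.
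3. We attain these orders with explicit estimators that keep the convex-hull and variance guarantees of ABC.

### 1.1 Related Work

**Bias of self-normalized estimators.** ABC specializes a classical correction for ratios [3], and analytic corrections of every order are known [4]. BR-SNIS [5] reduces bias by iterated resampling. When individual weights are accessible and bounded, the uniform race of Shin et al. [6] has exponentially small error. They and Kurennoy et al. [7] determine the exact minimax error of selecting one sample. Those lower bounds are exponentially small in $n$, so they do not distinguish between polynomial orders. To our knowledge, the only earlier analysis of temperature as a substitute for correction is [1, Appendix D]. There, a single temperature may depend on the distribution but must serve every query. Here the estimator may depend on the query but, like ABC, must serve every distribution.

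**Tools.** Our expansion starts from a truncated form of the selection probabilities of the uniform race, which are also those of permute-and-flip [8]. Sampling one term of a series is a standard debiasing device [9]. Annihilating ridge functions by a polynomial that vanishes on their directions comes from approximation theory [10]. To apply that idea to integer sample counts, we use a Remez-type inequality in the spirit of [11], Mineka's coupling [12], and the Bernstein–Durrmeyer operator [13]. We prove the versions we need.

## 2 Preliminaries

**The target centroid.** Fix a query $x\in\mathbb R^D$ and a temperature $\tau>0$. As in [1], the reference points are bounded and have weights $w=\exp(-\|x-y\|/\tau)$. After translating and rescaling, $x=0$ and the reference distribution belongs to the set $\mathcal P$ of distributions on the unit ball. Thus $w_0\le w\le1$, where $w_0=e^{-1/\tau}$. For an estimator $\hat T$ based on i.i.d. samples $y_1,\dots,y_n\sim p$, put
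$$T^*=\frac{\mathbb E[wy]}{\mathbb E[w]},\qquad \operatorname{bias}_n(p)=\mathbb E[\hat T]-T^*.$$

**Softmax calls.** A *call with exponent* $\beta\in\mathbb R$ returns
$$Z_\beta=\sum_i w_i^\beta,\qquad S_\beta=\sum_iw_i^\beta y_i .$$
For $\beta>0$, the ratio $T_\beta=S_\beta/Z_\beta$ is the minibatch centroid at temperature $\tau/\beta$. The standard estimator is $T_1$. Writing $\alpha_i=w_i/Z_1$ and $A_j=\sum_i\alpha_i^j=Z_j/Z_1^j$, we have
$$T^{\rm ABC}=(1-A_2)T_1+A_2T_2 .$$

**Definition 2.1 ($k$-call estimator).** For each $n$, a *$k$-call estimator* draws a seed independently of the minibatch. The seed determines a menu of $O(n^a)$ real exponents, where $a$ is an arbitrary constant. The estimator makes $k$ calls from the menu, choosing each from the seed and the earlier answers. Its output is a function of the seed and the answers, with $\sup_{p\in\mathcal P}\mathbb E\|\hat T\|^2=O(n^a)$. All these maps are measurable and may depend on $n$, $x$ and $\tau$. The estimator is *fixed* if its exponents depend on neither the seed nor the answers.

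The menu restricts only adaptivity: exponents chosen before seeing any answer may have any joint distribution. The moment condition holds for every estimator that stays in the convex hull. Throughout,
$$K=k(k+1)/2 .$$

## 3 The Temperature Barrier

We first write down the correction to all orders, and then show that its first term needing $k+1$ calls cannot be removed with $k$.

**The full correction.** Let $\nu=(\nu_2,\nu_3,\dots)$ be a nonzero, finitely supported sequence of nonnegative integers. Set $|\nu|=\sum_j(j-1)\nu_j$ and $L(\nu)=\sum_jj\nu_j$, and define
$$\Delta_\nu=(L(\nu)-1)!\,\Big(\prod_{j\ge2}\frac{(-A_j/j)^{\nu_j}}{\nu_j!}\Big)\sum_{j\ge2}j\nu_j\,(T_1-T_j),\qquad U_R=T_1+\sum_{1\le|\nu|\le R}\Delta_\nu. \tag{1}$$
Then $U_0=T_1$, $U_1=T^{\rm ABC}$, and
$$U_2=T_1+A_2(1-3A_2)(T_2-T_1)+2A_3(T_3-T_1). \tag{2}$$

**Proposition 3.1 (Expansion).** For each $R\ge0$, we have $\mathbb E[U_R]-T^*=O(n^{-R-1})$ uniformly over $\mathcal P$.

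The proof is in Appendix A.1. Two properties follow directly from (1).

- **Size.** $\Delta_\nu$ is a polynomial in the $Z_j$ and $S_j$ divided by a power of $Z_1$, and is homogeneous of degree $-|\nu|$. Since $Z_1\ge nw_0$, its partial derivatives of order $r\ge0$ are $O(n^{-|\nu|-r})$.
- **Cost.** $\Delta_\nu$ uses only exponent $1$ and the exponents $j$ with $\nu_j>0$. Every term with $|\nu|\le K$ therefore needs at most $k$ calls, except for the term $\nu^*$ with $\nu^*_2=\dots=\nu^*_{k+1}=1$.

**The lower bound.** An estimator need not follow (1). It might use nearly equal temperatures to take derivatives, or decode samples from the digits of an answer. The following theorem covers all such strategies within Definition 2.1.

**Theorem 3.2 (Temperature barrier).** Fix $k,D\ge1$, $\tau>0$ and a $k$-call estimator. Let

1. $r=k(k+1)/2$, with no further assumption; or
2. $r=k$, if the estimator is fixed; or
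3. $r=j-1$, if it is fixed and its exponents stay bounded away from some $j\in\{1,\dots,k+1\}$ as $n\to\infty$.

Then there is $c>0$ such that, for all large $n$,
$$\sup_{p\in\mathcal P}\|\operatorname{bias}_n(p)\|\ge c\,n^{-r}.$$
Moreover, a single $p\in\mathcal P$ satisfies $\limsup_n n^r\|\operatorname{bias}_n(p)\|>0$.

*Proof sketch.* We mix equally spaced atoms with a continuous background. A differential operator $Q$ in the atom counts annihilates every function of $k$ calls, for all exponents simultaneously, but does not annihilate $\Delta_{\nu^*}$. The background makes the conditional mean of any estimator smooth in the counts, so $Q$ can be applied to it. Small bias forces this conditional mean to agree weakly with that of $U_K$, and applying $Q$ exposes a discrepancy of order $n^{-K}$. For fixed exponents, a first-order operator suffices. Appendices A.2–A.4 give the full proof.

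**Remark 3.3 (Arbitrary attention queries).** The hard distributions lie on a segment from $0$ to a unit vector $e$. On this segment, dot-product attention with weights $\exp\langle q,y\rangle$ is a call with exponent $-\tau\langle q,e\rangle$. Since all real exponents are allowed, the theorem also applies to debiasing dot-product attention at the query $-e/\tau$ by $k$ calls with arbitrary query vectors.

**From barrier to construction.** It remains to reach these orders without giving up the other guarantees of ABC.

## 4 Multi-Temperature Correction

### 4.1 Construction

Let $\mathcal I=\{\nu:1\le|\nu|<K\}$. We define three estimators, all equal to $T_1$ when $k=1$.

- **Fixed.** Call the exponents $1,\dots,k$ and output $U_{k-1}$.
- **Random.** Draw $\nu$ uniformly from $\mathcal I$ and output $T_1+|\mathcal I|\,\Delta_\nu$.
- **Adaptive and deterministic.** Choose smooth $1$-periodic functions $\phi_\nu$, $\nu\in\mathcal I$, with mean one and disjoint supports. Output $T_1+\sum_\nu\phi_\nu(n^{-1/4}Z_1)\Delta_\nu$. At most one summand is nonzero, and the first call identifies it.

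Each uses at most $k$ calls. Each output has the form
$$T_1+\sum_j c_jA_j(T_j-T_1), \tag{3}$$
where $j\ge2$ ranges over the called exponents and the coefficients $c_j$ are bounded independently of $n$. We add one safeguard: if $\sum_j|c_j|A_j^{1/j}>1$, output $T_1$ instead.

### 4.2 Formal Guarantees

**Proposition 4.1 (Convex hull and variance).** Each of the three estimators lies in the convex hull of the minibatch and has total variance $\operatorname{Var}(T_1)+O(n^{-3/2})$. For large $n$, the safeguard is never triggered.

*Proof.* In (3), the weight of $y_i$ is $\alpha_i[1+\sum_jc_j(\alpha_i^{j-1}-A_j)]$, and these weights sum to one. Both $\alpha_i^{j-1}$ and $A_j$ lie between $0$ and $\max_i\alpha_i\le A_j^{1/j}$. The weights are therefore nonnegative whenever the safeguard is not triggered.

Since $A_j\le(nw_0)^{1-j}$, we have $A_j^{1/j}=O(n^{-1/2})$, which proves the last claim. The same bound gives $\|\hat T-T_1\|=O(1/n)$ surely. Finally, $T_1-T^*=Z_1^{-1}\sum_iw_i(y_i-T^*)$ has second moment $O(1/n)$, so Cauchy–Schwarz gives the variance bound. ∎

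**Theorem 4.2 (Optimal bias).** The fixed estimator has bias $O(n^{-k})$ and the random estimator has bias $O(n^{-k(k+1)/2})$, both uniformly over $\mathcal P$. The adaptive estimator has bias $O(n^{-k(k+1)/2})$ for every $p\in\mathcal P$.

*Proof.* For large $n$, the fixed estimator equals $U_{k-1}$, and the random estimator averages to $U_{K-1}$ over its seed. Apply Proposition 3.1. The adaptive estimator is treated in Appendix B. ∎

**Corollary 4.3 (Any finite set of temperatures).** Suppose one call is made at each temperature in a finite set containing $\tau$ and independent of $n$. The optimal bias has order $n^{-r}$, where $r$ is the largest integer for which the set contains $\tau,\tau/2,\dots,\tau/r$.

*Proof.* Use $U_{r-1}$ and case 3 of Theorem 3.2 with $j=r+1$. ∎

For example, the experiments in [1] use the temperatures $0.02$, $0.05$ and $0.2$. None is half of another. Hence no processing of these three calls improves the worst-case order $1/n$ for any of the three targets.

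### 4.3 Implementation

For $k=2$, grouping the terms of (2) by temperature gives a particularly simple rule. Toss a fair coin and output
$$\hat T=\begin{cases}T_1+2A_2\max\{1-3A_2,0\}\,(T_2-T_1)&\text{on heads},\\ T_1+\min\{4A_3,1\}\,(T_3-T_1)&\text{on tails}.\end{cases}$$
Like ABC, this is a convex combination of two centroids. For large $n$ the clipping is inactive and the average over the coin is $U_2$, so the bias is $O(n^{-3})$.

## 5 Conclusion

We determined the best bias order obtainable from $k$ softmax calls. ABC is optimal for two fixed temperatures. Letting the second temperature vary gains exactly one order, and with $k$ calls the same freedom raises the order from $k$ to $k(k+1)/2$.

## A Proofs for Section 3 (The Temperature Barrier)

Constants $c,C>0$ are independent of $n$ and may change from line to line.

### A.1 Proof of Proposition 3.1 (Expansion)

**Step 1. Construct a nearly unbiased estimator.** Let
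$$\gamma_i=w_i\int_0^{1/4}\prod_{j\ne i}(1-tw_j)\,dt,\qquad W=T_1+\sum_i\gamma_i(y_i-T_1).$$
Since $\sum_i\gamma_i=1-\prod_i(1-w_i/4)$,
$$W-T^*=\sum_i\gamma_i(y_i-T^*)+(T_1-T^*)\prod_i(1-w_i/4).$$
The first sum has mean zero, by independence and $\mathbb E[w(y-T^*)]=0$. Hence $\|\mathbb EW-T^*\|\le2(1-w_0/4)^n$.

**Step 2. Expand it.** Put $\epsilon=1/Z_1$, so that $\alpha_i\le\epsilon\le1/(nw_0)$. Substituting $t=s\epsilon$ gives $W-T_1=\int_0^{1/(4\epsilon)}e^{-s}\Psi(1,s)\,ds$, where
$$\Psi(z,s)=\Big(\sum_i\frac{\alpha_i(y_i-T_1)}{1-zs\alpha_i}\Big)\exp\Big(-\sum_{j\ge2}\frac{z^{j-1}s^jA_j}{j}\Big)=\sum_{r\ge1}\Psi_r(s)z^r .$$
The first factor equals $\sum_{j\ge2}(zs)^{j-1}A_j(T_j-T_1)$. Multiplying out and using $\int_0^\infty e^{-s}s^{L-1}ds=(L-1)!$ yields
$$\int_0^\infty e^{-s}\Psi_r(s)\,ds=\sum_{|\nu|=r}\Delta_\nu .$$

**Step 3. Bound the remainder.** For $|z|\le1/(2s\epsilon)$, the first factor of $\Psi$ has norm at most $4$. The exponent has modulus at most $s/2$, because $A_j\le\epsilon^{j-1}$. Cauchy's estimate gives $\|\Psi_r(s)\|\le4e^{s/2}(2s\epsilon)^r$.

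Sum this bound over $r>R$ when $2s\epsilon\le1/2$, and over $r\le R$ when $2s\epsilon>1/2$. In both cases the sum is at most $Ce^{s/2}(s\epsilon)^{R+1}$. Integrating against $e^{-s}$ gives $\|W-U_R\|\le C\epsilon^{R+1}$. ∎

### A.2 The Hard Family

An *exponential polynomial* is a function $\sum_jP_j(y)e^{\lambda_jy}$ with real polynomials $P_j$ and distinct real $\lambda_j$. Its *order* is $\sum_j(1+\deg P_j)$. We use the classical consequence of Rolle's theorem that a nonzero exponential polynomial has fewer real zeros than its order [15].

Identify a unit segment starting at the query with $[0,1]$, and keep only the component of the estimator along it. Then $w=e^{-y/\tau}$. Set
$$d=4k+1,\qquad M=250k^3,\qquad \xi_\ell=\frac13+\frac{\ell}{3d}\quad(0\le\ell\le d).$$
Let $p_\theta$ be the mixture of the atoms $\xi_\ell$ and the uniform laws on the *cells* $[(i-1)/M,i/M]$, $1\le i\le M$. The vector $\theta$ of mixture weights ranges over an open simplex of dimension $m=d+M$, with uniform probability measure $d\theta$.

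Write $\mu(\theta)=\mathbb E_\theta w$. By the bound on zeros, $1$, $w$ and $wy$ are linearly independent on the atoms. Thus $\theta\mapsto(\mathbb E_\theta w,\mathbb E_\theta wy)$ is affine of rank two, and
$$\theta\mapsto(\mu(\theta),T^*(\theta))\ \text{ is an open map into }\mathbb R^2. \tag{4}$$

Let $N$ be the multinomial vector counting the samples from each mixture component. Given $N$, the points in the cells are independent and uniform. The answers to calls are affine in the atom counts, so they make sense for real atom counts as well.

For $0\le\ell<d$, let $\partial_\ell$ be the derivative in the direction that moves one unit of count from $\xi_{\ell+1}$ to $\xi_\ell$. Put $\rho(\beta)=e^{-\beta/(3d\tau)}$ and $\sigma(\beta)=e^{-\beta/(3\tau)}(1-\rho(\beta))$. Then
$$\partial_\ell Z_\beta=\sigma(\beta)\rho(\beta)^\ell,\qquad \partial_\ell S_\beta=-\tau\frac{d}{d\beta}\big[\sigma(\beta)\rho(\beta)^\ell\big]. \tag{5}$$

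Fix any open ball $O$ whose closure lies in the open simplex. Let $u_N=(N+\mathbf 1)/(n+m+1)$, and let $\operatorname{Av}$ denote the uniform average over nonnegative integer count vectors with total $n$. *Test functions* are smooth and supported in a fixed compact subset of $O$. They may depend on $n$, provided the derivatives of each order are bounded uniformly in $n$.

### A.3 Three Lemmas

The first lemma says that the cell points smooth the answers, uniformly in the exponents. Given $\beta_1,\dots,\beta_k\in\mathbb R$, let
$$f(y)=\big(e^{-\beta_jy/\tau},\,ye^{-\beta_jy/\tau}\big)_{j\le k}\in\mathbb R^{2k},\qquad v_\ell=f(\xi_\ell)-f(\xi_{\ell+1}).$$
Let $\pi$ be the law of $\sum_{i=1}^Mf(y_i)$, with one independent uniform point $y_i$ in each cell. For measures, $\|\cdot\|$ is the total variation norm and derivatives are distributional.

**Lemma A.1 (Smoothing).** For $r\ge1$ and $J\ge2r$,
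$$\|\partial_{v_{\ell_1}}\cdots\partial_{v_{\ell_r}}\pi^{*J}\|\le CJ^{-r/4},$$
where $C$ depends only on $k$ and $r$.

*Proof.* Let $V$ be the span of the coordinates of $f$. It is closed under differentiation.

**Step 1. Control the middle third.** We claim that for every $g\in V$ and every choice of one point $y_i$ per cell,
$$\max_{[1/3,2/3]}|g|\le2k\max_i|g(y_i)|. \tag{6}$$
By scaling, it suffices to prove $|g|\le 2k$ on the middle third when all $|g(y_i)|\le1$. Each of $g\pm1$ is identically zero or has at most $2k$ zeros. So $E=\{y\in[0,1]:|g(y)|>1\}$ consists of at most $4k+1$ intervals. None contains a whole cell, and hence $|E|\le(8k+2)/M$.

Fix $y\in[1/3,2/3]$. Since $4k|E|<1/(6k)$, some $t\in(0,1/(6k))$ satisfies $y+it\in[0,1]\setminus E$ for all integers $0<|i|\le2k$. Write
$$\prod_j(z-e^{-\beta_jt/\tau})^2=\sum_{i=0}^{2k}a_iz^i.$$
Then $\sum_ia_ig(y'+it)=0$ for every $y'$. Choose $i^*$ maximizing $|a_i|$ and take $y'=y-i^*t$. This gives $|g(y)|\le2k$.

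**Step 2. Imitate a change of counts by moving cell points.** Fix $\ell$, and put $v=v_\ell$ and $\Lambda g=\int_{\xi_{\ell+1}}^{\xi_\ell}g$. By (6), evaluation at the $y_i$ is injective on $V$, and $|\Lambda g|\le2k\|(g(y_i))_i\|_2$. The least-norm vector $X$ satisfying $\sum_iX_ig(y_i)=\Lambda g$ for all $g\in V$ therefore has $\|X\|_2\le2k$. In particular,
$$\sum_iX_if'(y_i)=v.$$
If $\mathbf g$ is a column vector listing a basis of $V$, then
$$X_i=\mathbf g(y_i)^\top\Big(\sum_j\mathbf g(y_j)\mathbf g(y_j)^\top\Big)^{-1}\Lambda\mathbf g .$$
By Cramer's rule, $X_i$ as a function of $y_i$ is a ratio of exponential polynomials whose orders are bounded in terms of $k$. The denominator does not vanish on the cell. Its derivative thus vanishes identically or has boundedly many zeros. Since $|X_i|\le2k$, the variation of $X_i$ across the cell is bounded in terms of $k$.

For $h\in C_c^\infty(\mathbb R^{2k})$, we have
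$$(\partial_vh)\Big(\sum_jf(y_j)\Big)=\sum_iX_i\,\frac{\partial}{\partial y_i}\,h\Big(\sum_jf(y_j)\Big).$$
Taking expectations and integrating the $i$-th term by parts in $y_i$ gives $\|\partial_v\pi\|\le C_0$, with $C_0$ depending only on $k$.

**Step 3. Convolve.** Let a subscript denote translation of a measure, and let $0<\delta\le1/C_0$. Then $\|\pi_{\delta v}-\pi\|\le1$. Hence $\eta=\pi\wedge\pi_{-\delta v}$ has mass at least $1/2$, and $\pi\ge(\eta+\eta_{\delta v})/2$.

Thus, with probability at least $1/2$, a draw from $\pi$ contains $\delta v$ times an independent fair bit as a summand. Shifting a $\operatorname{Bin}(J',1/2)$ law by one changes it by $O((J'+1)^{-1/2})$ in total variation. Conditioning on which of $J$ draws contain a bit therefore gives
$$\|(\pi^{*J})_{\delta v}-\pi^{*J}\|\le CJ^{-1/2}.$$
For $J\ge2$, we also have $\|\partial_v^2\pi^{*J}\|\le C_0^2$. By Taylor's formula,
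$$\|\partial_v\pi^{*J}\|\le C\delta^{-1}J^{-1/2}+\delta C_0^2/2 .$$
Taking $\delta=J^{-1/4}/C_0$ proves the case $r=1$. For general $r$, split the convolution into $r$ nearly equal blocks and put one derivative on each. ∎

The second lemma recovers weighted averages of a statistic from its expectations.

**Lemma A.2 (Inversion).** For every test function $\psi$ and integer $\kappa\ge1$, there is $C$ such that every function $g$ on integer count vectors satisfies
$$|\operatorname{Av}\psi(u_N)g(N)|\le C\int_O|\mathbb E_\theta g(N)|\,d\theta+Cn^{-\kappa}\max|g| .$$

*Proof.* Under the prior $d\theta$, the vector $N$ is uniform and the posterior is $\operatorname{Dirichlet}(su_N)$, where $s=n+m+1$. Thus, for every test function $\varphi$,
$$\int\varphi(\theta)\,\mathbb E_\theta g(N)\,d\theta=\operatorname{Av}\,g(N)\,\mathbb E[\varphi(\theta)\mid N]. \tag{7}$$

The moments of $\operatorname{Dirichlet}(su)$ are $\prod_i(su_i)_{b_i}/(s)_{\sum_i b_i}$, in rising-factorial notation. Its central moments of positive order are therefore polynomials in $u$ with coefficients $O(1/n)$. Each posterior coordinate has the law of an order statistic of $s-1$ uniforms. Hoeffding's inequality then gives $\mathbb E[\|\theta-u_N\|^{2\kappa}\mid N]=O(n^{-\kappa})$, uniformly in $N$.

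Taylor's theorem now yields
$$\mathbb E[\varphi(\theta)\mid N]=(\varphi+\mathcal L\varphi)(u_N)+O(n^{-\kappa}),$$
where $\mathcal L$ is a differential operator of order less than $2\kappa$ with polynomial coefficients of size $O(1/n)$. Take $\varphi=\sum_{j=0}^{\kappa-1}(-\mathcal L)^j\psi$. This is a test function, and $\varphi+\mathcal L\varphi=\psi+O(n^{-\kappa})$. Substitute it into (7). ∎

Now let $Q$ be a homogeneous polynomial in $\partial_0,\dots,\partial_{d-1}$. We say that $Q$ *annihilates* $(\beta_1,\dots,\beta_k)$ if it sends every smooth function of these calls to zero. Equivalently, replacing each $\partial_\ell$ by $\partial_{v_\ell}$ gives the zero operator on $\mathbb R^{2k}$.

**Lemma A.3 (Transfer).** Let $Q$ have fixed degree $q$ and bounded coefficients, which may depend on $n$. Suppose that it annihilates every tuple that a given $k$-call estimator can use. Then, for every $R$, every test function $\chi$ and all large $n$,
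$$n^q\,\big|\operatorname{Av}\chi(u_N)\,\mathbb E[QU_R\mid N]\big|\le C\int_O|\operatorname{bias}_n(p_\theta)|\,d\theta+Cn^{-R-1}. \tag{8}$$

*Proof.* **Step 1. Decompose the estimator.** Clip its output at $\pm n^{a+R+1}$. By the second-moment condition, this changes the bias by $O(n^{-R-1})$. Extend its maps measurably to all real answers.

Given the seed, the output is a sum over the $O(n^{ak})$ tuples from the menu. The summand for a tuple is the output multiplied by the indicator that this tuple is the sequence called. This is a bounded measurable function of the answers to that tuple alone.

**Step 2. Smooth it.** Define $G(N)=\mathbb E[\hat T\mid N]$ for real atom counts by averaging over the seed and the cell points. If $u_N\in O$, each cell has at least $J$ points, for some $J\ge cn$. The vector of answers to any given tuple then contains an independent summand with law $\pi^{*J}$, and changing the atom counts translates it along the $v_\ell$.

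By Lemma A.1 and Taylor's formula, this translation is differentiable in total variation to any prescribed order once $n$ is large. We may therefore move derivatives onto $\pi^{*J}$ in each summand from Step 1. It follows that $QG=0$, and that derivatives of $G$ of order $r$ are $O(n^{B-r/4})$, where $B=ak+a+R+1$.

Derivatives of $\mathbb E[U_R\mid N]$ of order $r$ are $O(n^{-r})$, by the size property. Hence $g=\mathbb E[U_R\mid N]-G$ obeys the same derivative bounds as $G$, and $Qg=\mathbb E[QU_R\mid N]$.

**Step 3. Sum by parts.** Fix the cell counts. The atom counts range over an affine space of dimension $d$, whose integer points form a translate of the lattice generated by the directions $\partial_\ell$. On this space, consider
$$F=\chi(u_N)\,Qg-(-1)^q\,g\,Q[\chi(u_N)].$$
This function has integral zero and compact support of volume $O(n^d)$. For any $r>d$, Poisson summation bounds its lattice sum by
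$$C\max_\ell\|\partial_\ell^rF\|_{L^1}=O(n^{d+B-r/4}).$$
Since $r$ is arbitrary, $\operatorname{Av}F$ is smaller than every power of $1/n$.

**Step 4. Invert.** We have $n^qQ[\chi(u_N)]=\psi(u_N)$ for a test function $\psi$. By Proposition 3.1,
$$\mathbb E_\theta g=-\operatorname{bias}_n(p_\theta)+O(n^{-R-1}).$$
Since $\max|g|=O(n^B)$, Lemma A.2 with large $\kappa$ proves (8). ∎

### A.4 Proof of Theorem 3.2 (Temperature Barrier)

We show in each case that, for every ball $O$ as above and all large $n$,
$$\int_O|\operatorname{bias}_n(p_\theta)|\,d\theta\ge cn^{-r}. \tag{9}$$
Fix a nonzero test function $\chi_0\ge0$ independent of $n$. Given $N$, the pair $(Z_1/n,T_1)$ is within $O(n^{-1/2})$ of $(\mu(u_N),T^*(u_N))$ in $L^2$, uniformly for $u_N\in O$. Also, the points $u_N$ become equidistributed in the simplex. We use both facts below.

**Step 1. Build an operator that annihilates all exponents.** Define
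$$Q=\sum a_{\ell_1\dots\ell_{k+1}}\partial_{\ell_1}\cdots\partial_{\ell_{k+1}},\qquad\text{where}\quad\sum a_{\ell_1\dots\ell_{k+1}}\prod_iz_i^{\ell_i}=\prod_{i<j}(z_i-z_j)^4 .$$
Each variable has degree $4k=d-1$, so $Q$ is well defined. Put
$$\Theta(b_1,\dots,b_{k+1})=\prod_i\sigma(b_i)\prod_{i<j}\big(\rho(b_i)-\rho(b_j)\big)^4 .$$
For a smooth function $h$ of the calls with exponents in a finite set $\mathcal B$, the chain rule and (5) give
$$Qh=\sum_{b\in\mathcal B^{k+1}}\ \sum_{I\subseteq\{1,\dots,k+1\}}(-\tau)^{|I|}\,\Theta_I(b)\prod_{i\in I}\frac{\partial}{\partial S_{b_i}}\prod_{i\notin I}\frac{\partial}{\partial Z_{b_i}}\,h. \tag{10}$$
Here $\Theta_I$ is $\Theta$ differentiated once in each variable indexed by $I$.

The function $\Theta$ vanishes to order at least four on $b_i=b_j$, whereas $\Theta_I$ takes at most two derivatives in these variables. So tuples with a repeated entry contribute nothing. When $|\mathcal B|\le k$, every tuple has a repeated entry. Hence $Q$ annihilates every choice of $k$ exponents.

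**Step 2. Apply it to the correction.** By the cost property, $QU_K=Q\Delta_{\nu^*}$. With $L=L(\nu^*)=K+k$,
$$\Delta_{\nu^*}=\frac{(-1)^k(L-1)!}{(k+1)!}\,\frac{Z_2\cdots Z_{k+1}}{Z_1^{L}}\Big(L\frac{S_1}{Z_1}-\sum_{j=2}^{k+1}j\frac{S_j}{Z_j}\Big).$$
Only the $(k+1)!$ permutations of $(1,\dots,k+1)$ contribute to (10), and they contribute equally because $\Theta$ is symmetric. Since $\Delta_{\nu^*}$ is linear in the $S_j$, only $|I|\le1$ matters.

Omitting the constant prefactor, the derivative for $I=\emptyset$ is $-L(L+1)T_1Z_1^{-L-1}$. For $I=\{j\}$ with $1\le j\le k+1$, it is $jLZ_1^{-L-1}$. Therefore
$$QU_K=(-1)^{k+1}(L+1)!\;\Theta\;Z_1^{-L-1}(T_1-t_0),\qquad t_0=-\frac{\tau\sum_jj\,\Theta_{\{j\}}}{(L+1)\Theta}.$$
Here $\Theta$ and its derivatives are evaluated at $(1,\dots,k+1)$, where $\Theta>0$. Since $L+1=K+k+1$, there is a constant $c_*\ne0$ with
$$n^{k+1}\,\mathbb E[QU_K\mid N]=c_*n^{-K}\big[\mu(u_N)^{-L-1}(T^*(u_N)-t_0)+o(1)\big].$$

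By (4), $T^*$ is not constant on any open set. With $\chi=\chi_0\,(T^*-t_0)$ and $R=K$, the left side of (8) is thus at least $cn^{-K}$. This proves (9) in case 1.

**Step 3. Treat fixed exponents.** Given $\beta_1,\dots,\beta_k$, take instead the first-order operator $Q=\sum_\ell a_\ell\partial_\ell$, where
$$\sum_\ell a_\ell z^\ell=P(z)=\prod_{i=1}^k\Big(\frac{z-\rho(\beta_i)}{1+\rho(\beta_i)}\Big)^2 .$$
Its coefficients satisfy $\sum_\ell|a_\ell|=1$. Put $H(\beta)=\sigma(\beta)P(\rho(\beta))$. By (5), $QZ_\beta=H(\beta)$ and $QS_\beta=-\tau H'(\beta)$. Both vanish at each $\beta_i$, so $Q$ annihilates the tuple.

Suppose all $\beta_i$ are at distance at least $\delta$ from some $j\in\{1,\dots,k+1\}$. Then $|H(j)|\ge c$, where $c$ depends only on $\delta$, $k$ and $\tau$.

For $2\le i\le k+1$, the unique term of lowest order in $U_k$ involving exponent $i$ is $(i-1)!\,(S_i-Z_iT_1)/Z_1^i$. For $i=1$, it is $S_1/Z_1$. The size property therefore gives, for all $1\le i\le k+1$,
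$$\frac{\partial U_k}{\partial S_i}=\frac{(i-1)!}{Z_1^i}+O(n^{-i-1}),\qquad\frac{\partial U_k}{\partial Z_i}=-\frac{(i-1)!\,T_1}{Z_1^i}+O(n^{-i-1}).$$
Define vectors in $\mathbb R^{2k+2}$ by
$$\lambda=\Big((i-1)!\,n^{1-i}\big(H(i),\,\tau H'(i)\big)\Big)_{i\le k+1},\qquad\Phi=\big(\mu^{-i}T^*,\ \mu^{-i}\big)_{i\le k+1}.$$
Then $\|\lambda\|\ge cn^{1-j}$ and
$$n\,\mathbb E[QU_k\mid N]=-\langle\lambda,\Phi(u_N)\rangle+o(\|\lambda\|).$$

By (4), the coordinates of $\Phi$ are linearly independent on every open set. Hence $\int\chi_0\Phi\Phi^\top d\theta$ is positive definite. With $\chi=\chi_0\langle\lambda,\Phi\rangle/\|\lambda\|$ and $R=k$, the left side of (8) is at least $c\|\lambda\|$. Since $j\le k+1$, this dominates the error $O(n^{-k-1})$ and proves case 3.

For case 2, consider the $k+1$ disjoint intervals $(j-\frac12,j+\frac12)$ with $1\le j\le k+1$. At each $n$, one of them contains no $\beta_i$. The same argument with $\delta=1/2$ gives $\|\lambda\|\ge cn^{-k}$.

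**Step 4. Pass to a single distribution.** The bound on the supremum follows from (9). Suppose that $n^r\operatorname{bias}_n(p_\theta)\to0$ for every $\theta$. Each bias is continuous in $\theta$, being a polynomial minus $T^*(\theta)$. The relatively closed sets
$$\{\theta:\ n^r|\operatorname{bias}_n(p_\theta)|\le1\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,$$
cover the open simplex. By Baire's theorem, one of them contains a ball $O$. Dominated convergence on $O$ then contradicts (9). ∎

## B Proofs for Section 4 (Multi-Temperature Correction)

It remains to treat the adaptive estimator in Theorem 4.2. By Propositions 3.1 and 4.1, it suffices to show, for each $\nu\in\mathcal I$, that
$$\mathbb E\big[(\phi_\nu(n^{-1/4}Z_1)-1)\,\Delta_\nu\big]=O(n^{-K}).$$
If $w$ is almost surely constant, all the $T_j$ coincide and $\Delta_\nu=0$. So assume $\operatorname{Var}(w)>0$.

**Step 1. Replace the term by a polynomial.** The quantity $n^{|\nu|}\Delta_\nu$ is a fixed function of the bounded sample means $Z_j/n$ and $S_j/n$, and is smooth where $Z_1/n\ge w_0$. Let $\Pi$ be the Taylor polynomial of $\Delta_\nu$ of degree $2K-1$ about the expectations of these means. Their central moments of order $2K$ are $O(n^{-K})$, so $\mathbb E\|\Delta_\nu-\Pi\|=O(n^{-K})$.

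Each monomial of $\Pi$ is an average of bounded terms involving fewer than $2K$ samples. By independence, for every real $t$,
$$\|\mathbb E[e^{\mathrm itZ_1}\Pi]\|\le C\,|\mathbb Ee^{\mathrm itw}|^{\,n-2K}.$$

**Step 2. Expand in a Fourier series.** The function $z\mapsto\phi_\nu(n^{-1/4}z)-1$ has only the frequencies $t=2\pi jn^{-1/4}$ with $j\ne0$. Near zero, $|\mathbb Ee^{\mathrm itw}|\le e^{-ct^2}$. The terms with $|j|\le n^{1/8}$ therefore contribute $O(e^{-c\sqrt n})$. Since $\phi_\nu$ is smooth, the absolute values of the remaining Fourier coefficients sum to $O(n^{-K})$. ∎

## C Limitations and Future Work

The lower bounds count the worst-case number of calls on the whole minibatch. They do not apply to methods that inspect individual weights or split the batch, and such methods can have exponentially small bias [6]. Adaptive choices are restricted to menus of polynomial size, and we have not proved the bound without that restriction. All rates are asymptotic in $n$ for fixed $k$ and $\tau$. We have run no experiments, so whether the additional orders help at the batch sizes used in [1] remains to be tested.
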